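\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Definition}[Theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eop}{\hfill$\square$\medskip}
\title{Superiorization of the EM Algorithm at Fixed Strength:\\ Only Coarea and Cubic Objectives Always Converge}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Superiorization regularizes the expectation maximization (EM) algorithm of emission tomography by lowering a convex roughness function $\phi$ between iterations. Its convergence theory makes the perturbations die out, and the regularization dies with them. We determine all $\phi$ for which a proximal perturbation can be kept at a fixed strength. On stacks of slices, the iteration converges for all system matrices, data, strengths and initial images if and only if $\phi$ satisfies either the coarea formula or a monotonicity inequality which forces homogeneity of degree three. In the first case the iteration is an exact penalized EM algorithm, for the penalty $\phi(\ln x)$ and not $\phi(x)$. Among the energies $\sum|x_i-x_j|^p$ on connected pixel graphs, convergence always holds exactly for $p=1$ and $p=3$. Only $p=3$ always forgets the initial image, and it does so at a uniform rate $O(1/k)$. Isotropic discrete total variation and wavelet soft thresholding can fail to converge, however small the strength is.
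\end{abstract}

\section{Introduction}
In single-photon emission computed tomography (SPECT), the distribution of a radioactive tracer is estimated from photon counts. After discretization one has to solve
\[ Ax=b,\qquad x\ge0, \]
where $A\in\R^{M\times N}$ is nonnegative and $b$ is noisy. The EM algorithm $x^{k+1}=P(x^k)$ converges to a maximizer of the Poisson likelihood \cite{SV,VSK}. At low counts this maximizer is a poor image, and when the system is underdetermined it depends on the initial image.

Superiorization \cite{CDH} leaves the operator $P$ untouched. Before each iteration it perturbs the image so as to lower an objective function $\phi$, with a strength $\beta_k$. Luo and Zhou \cite{LZ} applied this to EM, using total variation (TV) and wavelet thresholding. Their convergence theorem requires $\beta_k\to0$ and a descent inequality, under which little regularization remained in their experiments. When they removed acceptance tests, so that $\beta_k$ decayed more slowly, the images improved and became insensitive to the initial image. They left convergence of the relaxed method open, and suggested stopping the decay at a level set by the noise. This raises the question studied here: \emph{for which $\phi$ does superiorized EM converge with no test and no decay, and when does it forget the initial image?}

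Later work on superiorization also concerns vanishing perturbations. Jin, Censor and Jiang \cite{JCJ} treat summable perturbations of scaled gradient methods, assuming strong convexity and a summability condition on the scaling. Helou, Zibetti and Miqueles \cite{HZM} use diminishing steps with perturbations of smaller order. Proximal perturbations, with summable strengths, appear in \cite{LZZS}. A fixed linear filter between EM steps gives the EMS algorithm \cite{SJWN}; for the existence of fixed points and convergence at large bandwidth see the account in \cite{CDJ}. Other methods obtain a descent property by adding a nonlinear smoother \cite{EL}, by weighting and damping the denoising step \cite{Saw}, or by merging it with the EM surrogate \cite{Mod}. To our knowledge, the objectives for which plain alternation converges have not been identified.

In this paper we identify them. There are exactly two classes, and they converge for different reasons. Section \ref{s2} states the classification and proves convergence for both classes, allowing inconsistent data, singular matrices and limits with zero pixels. Section \ref{s3} treats concrete objectives, and shows that the cubic energy gives a reconstruction independent of the initial image. Section \ref{s4} constructs a divergent problem for every other objective. Section \ref{s5} discusses the scope of the results.

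Several ingredients are known. Subgradients of TV-like functions depend only on level sets \cite{Cha,Bach}, a fact used for logarithmic denoising models in \cite{ST}. The penalty $TV(\ln x)$ appears in \cite{Shen}. Our finite length argument follows \cite{ABS}. The inequality defining the cubic class resembles that of D\'iaz and Sa\'a \cite{DS}, with different test functions, and we exploit it with Minty's device for monotone operators.

\section{Resilience of the EM Iteration to Persistent Perturbations}\label{s2}
We begin with notation. Products, quotients and functions of vectors are taken componentwise, $\one$ is the vector of ones, and $\one_S$ is the indicator of a set $S$ of pixels. We assume that $b>0$ and that $A=(a_{ij})\ge0$ has no zero row or column. Put
\[ H_j=\sum_i a_{ij},\quad d_i(x)=(Ax)_i,\quad f_j(x)=\frac1{H_j}\sum_i\frac{a_{ij}b_i}{d_i(x)},\quad P(x)=xf(x), \]
\[ F(x)=\sum_i\Big(b_i\ln\frac{b_i}{d_i(x)}+d_i(x)-b_i\Big). \]
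Norms, gradients and subgradients refer to the inner product $\ip uv=\sum_jH_ju_jv_j$, which is the Euclidean one under the usual normalization $H_j=1$. Thus
\[ \nabla F=\one-f,\qquad \ip{f(x)}w=\sum_ib_i\,d_i(w)/d_i(x). \]
Let $B=\sum_ib_i$ and $\Delta=\{x\ge0:\ip x\one=B\}$. The operator $P$ takes its values in $\Delta$. The Kullback--Leibler distance of two images is
\[ I(u,v)=\ip u{\ln(u/v)}+\ip{v-u}\one\ \ge\ \|\sqrt u-\sqrt v\|^2 . \]
The letters $c,C$ denote positive constants that may change from line to line.

An \emph{objective} is a convex function $\phi:\R^N\to[0,\infty)$ with $\phi(0)=0$ and $\phi(x+t\one)=\phi(x)$ for all $t\in\R$. Its subgradients satisfy $\ip s\one=0$, and $\partial\phi(x+t\one)=\partial\phi(x)$. Given $x^0>0$ and strengths $\beta_k>0$, the superiorized EM iteration is
\begin{equation}\label{it}
y^k=\arg\min_{y\in\R^N}\Big\{\tfrac12\|y-x^k\|^2+\beta_k\phi(y)\Big\},\qquad x^{k+1}=P(y^k).
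\end{equation}
Equivalently, $y^k=x^k-\beta_ks^k$ with $s^k\in\partial\phi(y^k)$. In the \emph{explicit} version, $s^k\in\partial\phi(x^k)$ instead. As long as the iterates are positive, $x^k,y^k\in\Delta$ for $k\ge1$.

\begin{Definition}
An objective is of \emph{coarea type} if
\begin{equation}\label{coarea}
\phi(x)=\int_\R\phi(\one_{\{x>t\}})\,dt\qquad\text{for all }x.
\end{equation}
It is of \emph{cubic type} if
\begin{equation}\label{cubic}
\ip s{y'/y}+\ip{s'}{y/y'}\le0\qquad\text{for all }y,y'>0,\ s\in\partial\phi(y),\ s'\in\partial\phi(y').
\end{equation}
\end{Definition}
Neither property depends on the weights $H_j$. Inequality (\ref{cubic}) can also be written as
\begin{equation}\label{mono}
\ip{s/y-s'/y'}{y-y'}\ge0 .
\end{equation}
For an objective $\phi$ on $\R^n$, let $\phi^{(m)}$ be the objective on $\R^{mn}$ obtained by summing $\phi$ over a stack of $m$ slices. Our main result is the following.

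\begin{Theorem}\label{main}
For an objective $\phi$ on $\R^n$, the following are equivalent.
\begin{enumerate}
\item For all $m$, $A$, $b$, $x^0>0$ and every constant strength $\beta>0$, iteration (\ref{it}) for $\phi^{(m)}$ stays positive and converges.
\item $\phi$ is of coarea type or of cubic type.
\end{enumerate}
If $\phi$ is of neither type, there are $m$, a matrix $A>0$ with $H_j=1$, consistent data $b$, a number $\bar\beta>0$ and a nonempty open set of initial images with the following property. Whenever $\beta_k\le\bar\beta$ and $\sum\beta_k=\infty$, iteration (\ref{it}) and its explicit version stay positive and do not converge.
\end{Theorem}

Let us explain the two conditions before the proof. A positive fixed point of (\ref{it}) satisfies $\nabla F(y)+\beta s/y=0$. So EM responds to the field $\partial\phi(y)/y$, and not to $\partial\phi(y)$. The coarea type is the case where this field is a gradient, and the cubic type is the case where it is monotone.

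Both types pass from $\phi$ to $\phi^{(m)}$. Hence the implication $2\Rightarrow1$ follows from Theorems \ref{th1} and \ref{th3} below. The rest is proved in section \ref{s4}.

\begin{Lemma}\label{level}
Let $\phi$ be of coarea type.
\begin{enumerate}
\item $\partial\phi(y)=\partial\phi(\ln y)$ for all $y>0$.
\item If $\phi(w)=0$ and $w\le x^k$, then $w\le y^k$.
\end{enumerate}
\end{Lemma}
{\bf Proof:} These facts are standard \cite{Cha,Bach}. By (\ref{coarea}), $\phi$ is linear on each cone on which the order of the coordinates is fixed. In particular it is sublinear, so $s\in\partial\phi(y)$ if and only if $s\in\partial\phi(0)$ and
\[ 0=\phi(y)-\ip sy=\int_\R\big[\phi(\one_{\{y>t\}})-\ip s{\one_{\{y>t\}}}\big]dt . \]
The integrand is nonnegative. The condition therefore depends only on the family of level sets of $y$, which is also that of $\ln y$.

Next, $\phi(\one_{S\cup T})+\phi(\one_{S\cap T})=\phi(\one_S+\one_T)\le\phi(\one_S)+\phi(\one_T)$. Integrating over level sets gives $\phi(\max(y^k,w))\le\phi(y^k)+\phi(w)=\phi(y^k)$. Also $\max(y^k,w)$ is at least as close to $x^k$ as $y^k$ is. The minimizer in (\ref{it}) is unique, so $\max(y^k,w)=y^k$.\eop

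We use the nonsmooth Kurdyka--\L ojasiewicz inequality \cite{BDLS} in the following form. Let $g:\R^N\to\R\cup\{\infty\}$ be lower semicontinuous and definable in an o-minimal structure, let $\ell\in\R$, and fix a bounded set. There are $\rho>0$ and a continuous increasing function $\psi$ on $[0,\rho)$, of class $C^1$ on $(0,\rho)$, with $\psi(0)=0$ and
\begin{equation}\label{KL}
\psi'(g(u)-\ell)\,\|\zeta\|\ge1
\end{equation}
for every $u$ in the set with $\ell<g(u)<\ell+\rho$ and every Fr\'echet subgradient $\zeta$ of $g$ at $u$. Since $\psi$ is definable, $\psi'$ is monotone near $0$, and $\psi$ can be taken concave.

\begin{Theorem}\label{th1}
Let $\phi$ be of coarea type, let $\beta_k=\beta$, and put $J(y)=F(y)+\beta\phi(\ln y)$. Iteration (\ref{it}) has the following properties.
\begin{enumerate}
\item The iterates are positive, and $J(y^k)-J(y^{k+1})\ge I(y^{k+1},y^k)$ for $k\ge1$.
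\item There is $c>0$ with $y^{k+1}\ge cy^k$ for all $k\ge1$.
\item $\sum_k\|\sqrt{y^{k+1}}-\sqrt{y^k}\|<\infty$, and both $y^k$ and $x^k$ converge.
\item If $\phi$ vanishes only on constant images, $\lim y^k$ is a positive critical point of $J$.
\end{enumerate}
\end{Theorem}
{\bf Proof:} Write $y=y^k$, $x=P(y)$, $z=y^{k+1}$ and $s=(x-z)/\beta\in\partial\phi(z)$.

\medskip\noindent{\bf Proof of proposition 1:} Positivity follows from Lemma \ref{level} with $w=(\min x^k)\one$. Since $y,z\in\Delta$, Jensen's inequality with the weights $a_{ij}y_j/d_i(y)$ gives
\[ F(y)-F(z)=\sum_ib_i\ln\frac{d_i(z)}{d_i(y)}\ge\ip x{\ln(z/y)} . \]
By Lemma \ref{level}, $s\in\partial\phi(\ln z)$, so
\[ \beta\phi(\ln y)-\beta\phi(\ln z)\ge\ip{x-z}{\ln(y/z)} . \]
The two right sides add up to $I(z,y)$.

The relation $s\in\partial\phi(\ln z)$ also says that $z$ minimizes $\ip v\one-\ip x{\ln v}+\beta\phi(\ln v)$, which is convex in $\ln v$. Thus (\ref{it}) is exactly the EM algorithm for $J$.

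\medskip\noindent{\bf Proof of proposition 2:} The iterates lie in the compact convex set $\{v\in\Delta:F(v)\le J(y^1)\}$. On it each $d_i$ is bounded above and away from zero, so $f$ is Lipschitz and $c\le f_j\le C$.

Let $\delta$ be the least positive value of $\phi(\one_S)$, or $1$ if there is none, and put $L=1+J(y^1)/(\beta\delta)$. Fix $j$. Since $\phi(\ln y)<L\delta$, formula (\ref{coarea}) yields $t\in[\ln y_j-L,\ln y_j)$ such that $S=\{\ln y>t\}$ has $\phi(\one_S)=0$. Now $j\in S$ and $x\ge ce^{-L}y_j\one_S$. Lemma \ref{level} gives $z_j\ge ce^{-L}y_j$.

\medskip\noindent{\bf Proof of proposition 3:} Let $g(u)=J(u^2)$ for $u>0$, extend it by $+\infty$, and take the lower semicontinuous hull. This leaves $g$ unchanged for $u>0$. As $\phi$ is piecewise linear, $g$ is definable in the real exponential field, which is o-minimal \cite{Wil}. Since $s\in\partial\phi(\ln z)$, the vector
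\[ \zeta=2\sqrt z\,\Big(\one-f(z)+\frac{\beta s}z\Big)=2\,\frac{y-z}{\sqrt z}f(y)+2\sqrt z\,\big(f(y)-f(z)\big) \]
is a Fr\'echet subgradient of $g$ at $\sqrt z$. By proposition 2, $\|\zeta\|\le C\alpha_k$, where $\alpha_k=\|\sqrt{y^{k+1}}-\sqrt{y^k}\|$.

Let $\ell=\lim J(y^k)$. If $J(y^k)=\ell$ for some $k$, the sequence is eventually constant. Otherwise put $\psi_k=\psi(J(y^k)-\ell)$. Concavity, proposition 1 and (\ref{KL}) give $C\alpha_{k-1}(\psi_k-\psi_{k+1})\ge\alpha_k^2$ for large $k$. Hence
\[ 2\alpha_k\le\alpha_{k-1}+C(\psi_k-\psi_{k+1}), \]
and $\sum\alpha_k<\infty$. So $y^k$ converges, and so does $x^{k+1}=P(y^k)$.

\medskip\noindent{\bf Proof of proposition 4:} The set $S$ above now contains every pixel, so $\min y^k\ge e^{-L}\max y^k$. The limit $\bar y$ is therefore positive. It satisfies $P(\bar y)-\bar y\in\beta\partial\phi(\bar y)$, that is, $0\in\nabla F(\bar y)+\beta\partial\phi(\ln\bar y)/\bar y$.\eop

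For the cubic type the field $\partial\phi(y)/y$ is not a gradient, and we need a different tool. The next lemma extends the classical EM inequality \cite{VSK,LZ}, in which $w$ is a fixed point of $P$ and $\beta=0$. Distances are now measured from $P(w)$, and $w$ is arbitrary.

\begin{Lemma}\label{key}
Let $x,y\in\Delta$ be positive, with $x=y+\beta s$. For every $w\ge0$ with $Aw>0$,
\begin{equation}\label{evi}
I(P(w),x)-I(P(w),P(y))\ \ge\ F(y)-F(w)-\beta\ip s{w/y}.
\end{equation}
\end{Lemma}
{\bf Proof:} The left side equals
\[ \Big\langle P(w),\ln\frac{f(y)}{f(w)}\Big\rangle+\Big\langle P(w),\ln\frac{yf(w)}x\Big\rangle . \]
The ratio $f_j(y)/f_j(w)$ is the mean of $d_i(w)/d_i(y)$ with the weights $a_{ij}b_i/(H_jf_j(w)d_i(w))$. By Jensen's inequality, the first term is at least
\[ \sum_ib_i\ln\frac{d_i(w)}{d_i(y)}=F(y)-F(w)-B+\ip w\one . \]
By $\ln t\ge1-1/t$, the second is at least $B-\ip w{x/y}=B-\ip w\one-\beta\ip s{w/y}$.\eop

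The limit may have zero pixels, where $s/y$ is undefined. We therefore call $w\in\Delta$ a \emph{weak solution} if $Aw>0$ and
\begin{equation}\label{weak}
\ip{f(w)-\one}y+\beta\ip s{w/y}\le0\qquad\text{for all }y>0,\ s\in\partial\phi(y).
\end{equation}
Note that $\ip{f(w)-\one}w=0$ for such $w$.

\begin{Theorem}\label{th3}
Let $\phi$ be of cubic type and let $\beta_k=\beta$. Iteration (\ref{it}) has the following properties.
\begin{enumerate}
\item $\min y^k\ge\min x^k$, so the iterates are positive.
\item A weak solution exists.
\item For every weak solution $w$, the sequence $I(P(w),x^k)$, $k\ge1$, is nonincreasing, and $\sum_k\sum_i(d_i(y^k)-d_i(w))^2<\infty$.
\item If $w$ is a weak solution and $w_j=0$, then $f_j(w)\le1$.
\item $y^k$ converges to a weak solution $\bar y$, and $x^k\to P(\bar y)$.
\end{enumerate}
\end{Theorem}
{\bf Proof of proposition 1:} Apply (\ref{cubic}) to $y=y^k+(\epsilon-\min y^k)\one$ with $s=s^k$, and to $y'=\one$ with $s'=0$. Multiply by $\epsilon$ and let $\epsilon\to0$. This gives $\ip{s^k}{\one_S}\le0$, where $S$ is the set on which $y^k$ is minimal. So $x^k_j\le y^k_j$ for some $j\in S$.

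\medskip\noindent{\bf Proof of proposition 2:} Let $v>0$ and $\sigma\in\partial\phi(v)$. By (\ref{evi}) and (\ref{cubic}),
\[ I(P(v),x^k)-I(P(v),x^{k+1})\ge F(y^k)-F(v)+\beta\ip\sigma{y^k/v}. \]
Average over $1\le k\le K$, and let $w\in\Delta$ be a cluster point of $K^{-1}\sum_{k=1}^Ky^k$. Since $F$ is convex and lower semicontinuous,
\begin{equation}\label{avg}
F(w)-F(v)+\beta\ip\sigma{w/v}\le0
\end{equation}
for all such $v,\sigma$. In particular $F(w)<\infty$, so $Aw>0$.

Given $y>0$ and $s\in\partial\phi(y)$, take $v=w+t(y-w)$ with $0<t<1$. By (\ref{mono}),
\[ \ip\sigma{w/v}=-t\ip{\sigma/v}{y-w}\ge-t\ip{s/y}{y-w}=t\ip s{w/y}. \]
Insert this in (\ref{avg}), divide by $t$ and let $t\to0$. The result is (\ref{weak}).

\medskip\noindent{\bf Proof of proposition 3:} Put $t_i=d_i(y^k)/d_i(w)$. By (\ref{evi}) and (\ref{weak}),
\[ I(P(w),x^k)-I(P(w),x^{k+1})\ge F(y^k)-F(w)+\ip{f(w)-\one}{y^k}=\sum_ib_i(t_i-1-\ln t_i). \]
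The $t_i$ are bounded above, so the last sum is at least $c\sum_i(t_i-1)^2$.

\medskip\noindent{\bf Proof of proposition 4:} Let $Z=\{j:w_j=0\}$ and fix $a\ge0$ with support exactly $Z$. For $0<t\le1$ put $v^t=w+ta>0$ and choose $\sigma^t\in\partial\phi(v^t)$. These subgradients are bounded. Put $q^t=\one_Z\sigma^t/t$. Since $w/v^t=\one-\one_Z$, inequality (\ref{weak}) at $v^t$ reads
\begin{equation}\label{bd}
\ip{f(w)-\one}a\le\beta\ip{q^t}\one .
\end{equation}

We first show that $q^t$ is bounded. Let $v'=w+a(2\cdot\one+\operatorname{sgn}q^t)$, which ranges over finitely many positive vectors, and let $\sigma'\in\partial\phi(v')$. By (\ref{mono}),
\[ (2-t)\ip{q^t}\one+\ip{|q^t|}\one=\ip{\sigma^t/v^t}{v'-v^t}\le\ip{\sigma'/v'}{v'-v^t}\le C. \]
By (\ref{bd}), $\ip{q^t}\one$ is bounded below. Hence $q^t$ is bounded, that is, $\sigma^t_j=O(t)$ on $Z$.

For $\lambda>0$, the vector $\sigma^t$ is a subgradient at both $v^t+\lambda\one$ and $v^t+2\lambda\one$. For this pair, (\ref{mono}) gives
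\[ \sum_jH_j\sigma^t_j\,\frac{2\lambda^2}{(v^t_j+\lambda)(v^t_j+2\lambda)}\le0 . \]
The fraction is $O(\lambda^2)$ outside $Z$ and $1+O(t/\lambda)$ on $Z$. Therefore $t\ip{q^t}\one\le C(\lambda^2+t^2/\lambda)$. With $\lambda=t^{2/3}$ we get $\ip{q^t}\one\le Ct^{1/3}$. Letting $t\to0$ in (\ref{bd}) gives $\ip{f(w)-\one}a\le0$. Since $a$ is arbitrary, $f_j(w)\le1$ on $Z$.

\medskip\noindent{\bf Proof of proposition 5:} Fix a weak solution $w$ and put
\[ \bar f=f(w),\qquad e^k=y^k(f(y^k)-\bar f),\qquad Q(y)=\beta\phi(y)+\tfrac12\ip{\one-\bar f}{y^2}. \]
By proposition 3, $\sum\|e^k\|^2<\infty$. Since $\beta s^{k+1}=\bar fy^k+e^k-y^{k+1}$, the subgradient inequality gives
\begin{align*}
Q(y^k)-Q(y^{k+1})&\ge\tfrac12\ip{\one+\bar f}{(y^k-y^{k+1})^2}+\ip{e^k}{y^k-y^{k+1}}\\
&\ge\tfrac14\|y^k-y^{k+1}\|^2-\|e^k\|^2 .
\end{align*}
As $Q$ is bounded on $\Delta$, we obtain $y^{k+1}-y^k\to0$.

Let $y^{k_l}\to\bar y$. Then $A\bar y=Aw$, $x^{k_l+1}\to P(\bar y)=\bar f\bar y$ and $y^{k_l+1}\to\bar y$. Hence $\bar s=(\bar f-\one)\bar y/\beta$ belongs to $\partial\phi(\bar y)$. Apply (\ref{cubic}) to $\bar y+\epsilon\one$ with $\bar s$, and to any $y>0$ with $s\in\partial\phi(y)$. Letting $\epsilon\to0$ gives
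\begin{equation}\label{supp}
\ip{(\bar f-\one)\one_{\{\bar y>0\}}}y+\beta\ip s{\bar y/y}\le0 .
\end{equation}
Since $I(P(w),x^k)$ is bounded, $\bar y_j=0$ implies $w_j=0$, and then $\bar f_j\le1$ by proposition 4. So the indicator in (\ref{supp}) can be dropped, and $\bar y$ is a weak solution.

By proposition 3, $I(P(\bar y),x^k)$ is nonincreasing. It tends to zero along a subsequence, so $x^k\to P(\bar y)$. The proximal map is continuous, so $y^k$ converges as well.\eop

\section{Superiorization for Concrete Objective Functions}\label{s3}
An objective of coarea type is positively homogeneous of degree one. The following lemma explains the name of the other type. Recall that $\phi$ is submodular if $\phi(\max(x,y))+\phi(\min(x,y))\le\phi(x)+\phi(y)$.

We use two facts on finite convex functions \cite[\S\S24--25]{Roc}. They are differentiable almost everywhere, and $\partial\phi$ is continuous at points of differentiability. Also, every subgradient is a convex combination of limits of gradients. Hence it suffices to check (\ref{cubic}) at points of differentiability.

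\begin{Lemma}\label{hom}
An objective of cubic type satisfies $\phi(tx)=t^3\phi(x)$ for $t>0$. Conversely, a submodular objective with this homogeneity is of cubic type.
\end{Lemma}
{\bf Proof:} Fix $t$, and let $\phi$ be differentiable at $y>0$ and at $ty$. Put $y'=ty(\one+\epsilon v)$ in (\ref{cubic}), divide by $\epsilon$ and let $\epsilon\to0^+$. We get $t\ip{\nabla\phi(y)}v\le t^{-1}\ip{\nabla\phi(ty)}v$ for all $v$, so $\nabla\phi(ty)=t^2\nabla\phi(y)$. Thus $\phi(ty)-t^3\phi(y)$ has zero gradient almost everywhere on the orthant, and it vanishes at $0$. It is therefore zero on the orthant, and everywhere by shift invariance.

If $\phi$ is submodular, the Hessian of any mollification has nonpositive off-diagonal entries and zero row sums. Integrating it along a segment and passing to the limit gives
\[ \ip{\nabla\phi(y)-\nabla\phi(z)}{\one_{\{y>z\}}}\ge0 \]
at points of differentiability. With $z=ty'$ and homogeneity, this is $\ip{s-t^2s'}{\one_{\{y/y'>t\}}}\ge0$. Integration against $dt/t^2$ over $t>\min(y/y')$ gives (\ref{cubic}).\eop

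Consequently no nonhomogeneous objective, such as Huber or smoothed TV, is of either type. Consider also $\phi(x)=\sum_l|\psi_l^tx|$, where the $\psi_l$ are orthonormal wavelets of mean zero. For $H_j=1$, the perturbation in (\ref{it}) is soft thresholding. This $\phi$ is not of cubic type. If some $\psi_l$ has three or more nonzero entries, then $\phi$ has a kink at an image with distinct pixel values, so it is not of coarea type either. The divergence part of Theorem \ref{main} applies in all these cases.

For the standard local objectives, stacks are not needed. Given a connected graph on the pixels with edge weights $\omega_{ij}>0$, put
\[ \phi_p(x)=\frac1p\sum_{\{i,j\}}\omega_{ij}|x_i-x_j|^p,\qquad1\le p<\infty . \]
On a square grid, $\phi_1$ is anisotropic TV. The isotropic discretization used in \cite{LZ} is
\[ TV(x)=\sum_{i,j=1}^{n-1}\sqrt{(x_{i+1,j}-x_{i,j})^2+(x_{i,j+1}-x_{i,j})^2}. \]

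\begin{Theorem}\label{thp}
Consider (\ref{it}) for $\phi_p$ over all connected weighted graphs, all $A$, $b$, $x^0>0$ and all constant strengths.
\begin{enumerate}
\item The iteration always converges if and only if $p\in\{1,3\}$.
\item It always converges to a limit independent of $x^0$ if and only if $p=3$.
\item For $p\notin\{1,3\}$, and for isotropic TV, the divergence statement of Theorem \ref{main} holds on a single square grid with unit weights.
\end{enumerate}
\end{Theorem}
The function $\phi_1$ satisfies (\ref{coarea}) edge by edge, so Theorem \ref{th1} covers $p=1$. The negative statements are proved in section \ref{s4}. The case $p=3$ is contained in the next theorem.

\begin{Theorem}\label{thc}
For $\phi=\phi_3$ on a connected graph, the following hold.
\begin{enumerate}
\item $\phi_3$ is of cubic type.
\item For each constant strength $\beta$ there is an image $w_\beta>0$ such that
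\[ \|y^k-w_\beta\|\le C/k\qquad\text{for all }k\ge1\text{ and all }x^0>0. \]
The constant $C$ depends only on the weighted graph, $(H_j)$, $B$ and $\beta$.
\item Suppose that $F$ has a positive minimizer, $\beta_k\to0$ and $\sum\beta_k=\infty$. Then $x^k$ converges to a minimizer of $F$ that depends neither on $x^0$ nor on $(\beta_k)$.
\end{enumerate}
\end{Theorem}
{\bf Proof of proposition 1:} Let $\chi(t)=2\operatorname{sgn}(t)(\cosh t-1)$. For $y>0$ put
\begin{align*}
h(y,w)=-\ip{\nabla\phi_3(y)}{w/y}&=\sum_{\{i,j\}}\omega_{ij}|y_i-y_j|(y_i-y_j)\Big(\frac{w_j}{y_j}-\frac{w_i}{y_i}\Big)\\
&=\sum_{\{i,j\}}\omega_{ij}\,\chi\Big(\ln\frac{y_i}{y_j}\Big)(y_iw_j-y_jw_i).
\end{align*}
Let $w>0$, $t=\ln(y_i/y_j)$ and $t'=\ln(w_i/w_j)$. Then $y_iw_j-y_jw_i=2\sqrt{y_iy_jw_iw_j}\sinh\frac{t-t'}2$. Since $\chi'(t)\ge2|t|$, we obtain
\begin{equation}\label{strict}
h(y,w)+h(w,y)\ge\frac12\sum_{\{i,j\}}\omega_{ij}\sqrt{y_iy_jw_iw_j}\,\Big|\ln\frac{y_i}{w_i}-\ln\frac{y_j}{w_j}\Big|^3\ge0 .
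\end{equation}

\noindent{\bf Proof of proposition 2:} Here all constants depend only on the quantities listed in the statement. By Theorem \ref{th3} and continuity, the proximal map sends $x\in\Delta$ to some $y\in\Delta$. If $y$ had a zero pixel, some zero pixel $j$ would have a positive neighbor. Then $x_j=\beta(\nabla\phi_3(y))_j<0$, which is false. By compactness, $y^k\ge c\one$ for all $k\ge1$ and all orbits.

Let $w=w_\beta$ be the limit of $y^k$ along one orbit. Then $w\ge c\one$ and $f(w)-\one=\beta\nabla\phi_3(w)/w$. Convexity of $F$ gives $F(y)-F(w)\ge\beta h(w,y)$. For any orbit put $D_k=I(P(w),x^k)$. By (\ref{evi}) and (\ref{strict}),
\[ D_k-D_{k+1}\ge\beta\big(h(w,y^k)+h(y^k,w)\big)\ge c\|y^k-w\|^3 . \]
The last step uses connectedness and $\min\ln(y^k/w)\le0\le\max\ln(y^k/w)$.

For any $A$, the vector $\theta=\ln(P(y^k)/P(w))$ satisfies $\|\theta\|_\infty\le2\|\ln(y^k/w)\|_\infty$. Hence
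\begin{equation}\label{up}
D_{k+1}=\ip{P(w)}{e^\theta-\one-\theta}\le C\|y^k-w\|^2 .
\end{equation}
Thus $D_2\le C$ and $D_{k+1}+cD_{k+1}^{3/2}\le D_k$. Unless $D_{k+1}=0$, this gives $D_{k+1}^{-1/2}\ge D_k^{-1/2}+c$. So $D_k\le C/k^2$ for $k\ge2$. The proximal map is nonexpansive, and therefore $\|y^k-w\|\le\|x^k-P(w)\|\le CD_k^{1/2}$. The case $k=1$ is trivial.

\medskip\noindent{\bf Proof of proposition 3:} Let $E$ be the set of minimizers of $F$ and $F^*$ the minimum. Points of $E$ are fixed by $P$, so $E\subset\Delta$. Each edge term of $h$ is bounded below for $y,w\in\Delta$. If $w>0$ and $y\in\Delta$ tends to an image with a zero pixel, then $h(y,w)\to+\infty$, by connectedness.

Apply (\ref{evi}) with $y=w_\beta$ and $x=P(w_\beta)$. For $v\in E$ this gives $F(w_\beta)-F^*+\beta h(w_\beta,v)\le0$. Fix a cluster point $w^*$ of $w_\beta$ as $\beta\to0$. Then $w^*\in E$. Taking a positive $v$ shows that $w^*>0$, and so $h(w^*,v)\le0$ on $E$. By (\ref{strict}), $h(v,w^*)>0$ for every positive $v\in E\setminus\{w^*\}$.

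Fix a small $\epsilon>0$. By compactness there is $c>0$ such that every positive $y\in\Delta$ with $\|y-w^*\|\ge\epsilon$ satisfies $F(y)-F^*\ge c$ or $h(y,w^*)\ge c$. Put $D_k=I(w^*,x^k)$. For large $k$, (\ref{evi}) gives $D_{k+1}\le D_k-c\beta_k$ whenever $\|y^k-w^*\|\ge\epsilon$. Otherwise $D_{k+1}\le C\epsilon^2$ as in (\ref{up}), with $C$ independent of $\epsilon$. The second case occurs infinitely often, because $\sum\beta_k=\infty$. Hence $\limsup D_k\le C\epsilon^2$, and $x^k\to w^*$.\eop

\section{Divergence Results}\label{s4}
In this section $H_j=1$. We construct problems whose exact solutions form a two-dimensional plane. EM holds the iterates near the plane, and the perturbations drive a slow motion along it. By combining many small pieces of image, we prescribe this motion.

We treat two settings together.
\begin{itemize}
\item[(S)] Images are stacks of any number $m$ of slices, with objective $\phi^{(m)}$.
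\item[(G)] Images are square grids of any size, with objective $TV$, or $\phi_p$ for the four-neighbor graph with unit weights.
\end{itemize}
In each case we write $\phi$ for the objective of the whole image.

A \emph{plane} is an affine family of images $X(\xi)=X(0)+V\xi$, $\xi\in\R^2$, that is positive for $|\xi|\le4$. In (G) we also require that the border pixels do not depend on $\xi$. Its \emph{field} on the disk $\mathbb D=\{|\xi|\le2\}$ is
\[ G(\xi)=\{V^t(s/X(\xi)):\ s\in\partial\phi(X(\xi))\}. \]
Planes can be \emph{joined} so that their fields add. In (S) we stack them. In (G) we place them along the diagonal of a larger square and set the other pixels to $1$; the new terms of the objective involve no moving pixel.

Let $\mathcal C$ be the set of continuous maps $g:\mathbb D\to\R^2$ such that, for each $\epsilon>0$, some plane and some $\kappa>0$ satisfy
\begin{equation}\label{approx}
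|\kappa\gamma-g(\xi)|\le\epsilon\qquad\text{for all }\xi\in\mathbb D,\ \gamma\in G(\xi).
\end{equation}
The set $\mathcal C$ is closed under uniform limits and positive multiples. It is also closed under sums: take the two factors $\kappa$ rational, say $m_1/m$ and $m_2/m$, and join $m_1$ copies of one plane with $m_2$ copies of the other. Replacing $X(\xi)$ by $X(L\xi)$ shows that
\begin{equation}\label{pull}
g\in\mathcal C,\quad L\in\R^{2\times2},\quad\|L\|\le1\qquad\Longrightarrow\qquad L^tg(L\,\cdot)\in\mathcal C .
\end{equation}
We need three kinds of elements of $\mathcal C$.
\begin{itemize}
\item[(a)] A field $(u(\xi_1),0)$ with $u$ smooth, $u'(0)>0$ and $u'''(0)>0$.
\item[(b)] A field $g$, differentiable at $0$, with $\partial_1g_1(0)<0$.
\item[(c)] A field $g$, differentiable at $0$, with $\partial_1g_2(0)\ne\partial_2g_1(0)$.
\end{itemize}

\begin{Lemma}\label{pieces}
All three kinds exist in (S) if $\phi$ is of neither type, and in (G) for $TV$. In (G) for $\phi_p$, kind (a) always exists, (b) exists if $p\ne3$, and (c) exists if $p\ne1$.
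\end{Lemma}
{\bf Proof for (S):} Since $\phi\not\equiv0$, there is a point of differentiability $v$ with $\phi(v)>0$. Put $s=\nabla\phi(v)$, so that $\ip sv\ge\phi(v)>0$. For large $\lambda$, the plane $v+(\lambda+\xi_1)\one$ has the field $(u(\xi_1),0)$ with $u(t)=\sum_js_j/(v_j+\lambda+t)$. As $\ip s\one=0$,
\[ u'(0)=2\ip sv\lambda^{-3}+O(\lambda^{-4}),\qquad u'''(0)=24\ip sv\lambda^{-5}+O(\lambda^{-6}). \]
This gives (a).

Let $\rho$ be a smooth probability density with compact support in the positive orthant of $\R^n$. The field
\[ \Gamma_\rho(x)=\int\frac{\nabla\phi(x+e)}{x+e}\,\rho(e)\,de \]
is smooth for $x>0$. We claim that $V^t\Gamma_\rho(X(\cdot))\in\mathcal C$ for every one-slice plane $X$. Choose points $e^1,e^2,\dots$ in the support of $\rho$ whose empirical measures converge weakly to $\rho$. Join the planes $X+e^l$, $l\le m$, and take $\kappa=1/m$.

The largest and the smallest value of $s_j/x_j$ over $s\in\partial\phi(x)$ are locally bounded functions of $x>0$. At almost every $x$ they are continuous and equal. If $\xi^m\to\xi$, the empirical measures of the points $X(\xi^m)+e^l$, $l\le m$, converge weakly to a translate of $\rho$. Hence the scaled fields at $\xi^m$ converge to $V^t\Gamma_\rho(X(\xi))$, for all choices of subgradients. As $\mathbb D$ is compact, the convergence is uniform, which proves the claim.

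If every $\Gamma_\rho$ were monotone, then shrinking the support of $\rho$ to $0$ would give (\ref{mono}) at points of differentiability, and $\phi$ would be of cubic type. So $\ip v{D\Gamma_\rho(x)v}<0$ for some $\rho$, $x>0$ and small $v$. The plane $x+\xi_1v$ gives (b).

Suppose that every Jacobian $D\Gamma_\rho(x)$ were symmetric. Then, in the sense of distributions,
\[ (1/x_i-1/x_j)\,\partial_i\partial_j\phi=0\qquad(i\ne j). \]
On each open cone of positive vectors with a fixed strict order of the coordinates, the mixed derivatives of $\phi$ would vanish. By $\sum_j\partial_j\phi=0$, all second derivatives would vanish there. By continuity, $\phi(0)=0$ and shift invariance, $\phi$ would be linear on each closed order cone of $\R^n$. Such a cone contains the indicators of the upper level sets of its elements, so (\ref{coarea}) would hold. Therefore some $D\Gamma_\rho(x)$ is not symmetric, and a small coordinate plane through $x$ gives (c).

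\medskip\noindent{\bf Proof for (G):} Let one interior pixel have the value $t=\lambda+\epsilon\xi_1$, with $\lambda\ne1$ and $\epsilon$ small, in a background equal to $1$. The first component of the field is a positive multiple of $\operatorname{sgn}(t-1)|t-1|^{p-1}/t$, where $p=1$ for $TV$. Near $t=0$ this is $-1/t$ plus a smooth function, so a small $\lambda$ gives (a). If $p<2$, a large $\lambda$ gives (b).

For $p\ge2$, give two adjacent interior pixels the values $2+2\epsilon(1+\tau)\xi_1$ and $1+\epsilon\xi_1$. The edge between them contributes
\[ \epsilon^2\big[(p-3)\tau+(2p-3)\tau^2\big] \]
to $\partial_1g_1(0)$. If $p\ne3$, this is negative for a suitable small $\tau$. The two pixels have six other neighbors, all distinct. If $p>2$, give each of them the value at $\xi=0$ of the moving pixel that it touches; these edges then contribute zero. If $p=2$, give them a small value $\eta$; they then contribute $O(\epsilon^2\eta)$. This gives (b).

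At a positive image with distinct pixel values the objective is smooth. If $p>1$, then $\partial_i\partial_j\phi_p\ne0$ for adjacent pixels. For $TV$, the mixed derivative in $x_{i+1,j}$ and $x_{i,j+1}$ is nonzero. Moving two such interior pixels gives a field whose curl is a nonzero multiple of the difference of their reciprocal values. This gives (c).\eop

Let $R$ be the rotation by $\pi/2$, and put
\[ U_1(\xi)=\tfrac14(|\xi|^2-1)^2,\qquad U_2(\xi)=\tfrac14(\xi_1^2-1)^2+\tfrac14(\xi_2^2-1)^2 . \]

\begin{Lemma}\label{normal}
If (a) and (b) exist, then $\nabla U_2\in\mathcal C$. If (c) also exists, then $\nabla U_1+R\xi/10\in\mathcal C$.
\end{Lemma}
{\bf Proof:} By (\ref{pull}), $g\in\mathcal C$ implies $g(\epsilon\xi)-g(-\epsilon\xi)\in\mathcal C$. Hence $Dg(0)\xi\in\mathcal C$ if $g$ is differentiable at $0$. Using $L=\operatorname{diag}(1,0)$, we get $\pm(\xi_1,0)\in\mathcal C$ from (a) and (b). Since
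\[ \epsilon^{-3}\big[u(\epsilon t)-u(-\epsilon t)-2\epsilon u'(0)t\big]\longrightarrow u'''(0)t^3/3, \]
also $(\xi_1^3,0)\in\mathcal C$. By rotation, $\mathcal C$ contains $\pm(\nu^t\xi)\nu$ and $(\nu^t\xi)^3\nu$ for all unit vectors $\nu$. Sums and averages over $\nu$ give $\pm\xi$, $(\xi_1^3,\xi_2^3)$ and $|\xi|^2\xi$. Thus $\nabla U_1,\nabla U_2\in\mathcal C$.

If $T$ is the Jacobian in (c), then $\mathcal C$ contains $(T+R^tTR)\xi=(\operatorname{tr}T)\xi+(T-T^t)\xi$. So it contains a nonzero multiple of $R\xi$. A reflection in (\ref{pull}) changes the sign if necessary.\eop

\begin{Lemma}\label{trap}
Let $(U,g)$ be $(U_1,\nabla U_1+R\xi/10)$ or $(U_2,\nabla U_2)$, and suppose $g\in\mathcal C$. There are $A>0$ with $H_j=1$, consistent data $b$, a number $\bar\beta>0$ and a nonempty open set $\Omega$ of positive images such that the following hold, for (\ref{it}) and its explicit version, whenever $\beta_k\le\bar\beta$.
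\begin{enumerate}
\item If $x^k\in\Omega$, then $y^k>0$ and $x^{k+1}\in\Omega$.
\item For $U_2$, the set $\Omega$ is the union of four nonempty invariant open sets with disjoint closures.
\item For $U_1$, no orbit in $\Omega$ converges if $\sum\beta_k=\infty$.
\end{enumerate}
\end{Lemma}
{\bf Proof:} The set $K=\{U\le1/16\}$ lies in $\{|\xi|^2\le3\}$. On $\partial K$ we have $\nabla U\ne0$ and $|g-\nabla U|\le|\nabla U|/5$. Choose $\epsilon>0$ with $2\epsilon\le1/30$ and $2\epsilon\le\min_{\partial K}|\nabla U|/20$.

\medskip\noindent{\bf The problem.} Take a plane satisfying (\ref{approx}) and join its four rotations $X(R^l\xi)$. Since $g(R\xi)=Rg(\xi)$, the new plane also satisfies (\ref{approx}), with $\kappa$ divided by $4$. We again call it $X(0)+V\xi$. Now $V^t\one=0$, and the matrix
\[ W(\xi)=V^t\operatorname{diag}(1/X(\xi))\,V \]
is a positive multiple of the identity at $\xi=0$. Positivity for $|\xi|\le4$ gives $\frac12X(0)\le X(\xi)\le\frac32X(0)$ on $\mathbb D$. So $W(\xi)$ has condition number at most $3$.

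On $\partial K$, the bound $|\kappa\gamma-g|\le2\epsilon$ implies $|\kappa\gamma-\nabla U|\le|\nabla U|/4$, and therefore $\nabla U^tW^{-1}\gamma>0$. By compactness there is $\eta>0$ with
\begin{equation}\label{inward}
\nabla U(\xi)^tW(\xi)^{-1}\gamma\ge\eta\quad\text{if }\ \tfrac1{16}-2\eta\le U(\xi)\le\tfrac1{16}\ \text{ and }\ |\kappa\gamma-g(\xi)|\le2\epsilon .
\end{equation}

Let $\Pi$ be the orthogonal projector onto the orthogonal complement of $\operatorname{range}V+\R\one$, and put
\[ A=\frac1N\one\one^t+\frac1{2N}\Pi,\qquad b=AX(0). \]
Then $A>0$, $H_j=1$ and $\ker A=\operatorname{range}V$.

\medskip\noindent{\bf Coordinates.} The map $x\mapsto(V^t\ln x,Ax)$ is injective for $x>0$, since equal values give $\ip{x-x'}{\ln x-\ln x'}=0$. Its derivative is injective for the same reason. So it is a diffeomorphism onto an open subset of $\R^2\times\operatorname{range}A$. The map $\xi\mapsto V^t\ln X(\xi)$ has the positive definite Jacobian $W(\xi)$. Hence the equations
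\[ V^t\ln X(\xi)=V^t\ln x,\qquad r=Ax-b \]
define smooth coordinates on a compact tube $\{\xi\in\mathbb D,\ |r|\le2\delta\}$ of positive images, for small $\delta$. Here $|r|^2=\sum_ir_i^2/b_i$.

\medskip\noindent{\bf One iteration.} For $y$ in the tube, with residual $r$, we have $f(y)=\one-A^t(r/Ay)$. Since $AV=0$, it follows that $V^t\ln f(y)=O(|r|^2)$. The residual of $P(y)$ is
\[ r-A\operatorname{diag}(y)A^t(r/Ay). \]
When $y=X(\xi)$, the operator $r\mapsto A\operatorname{diag}(y)A^t(r/b)$ is self-adjoint for $|\cdot|$ and positive definite on $\operatorname{range}A$. Its norm is at most $1$, because $\sum_jy_j(\sum_ia_{ij}v_i)^2\le\sum_ib_iv_i^2$. So, for small $\delta$, the EM step multiplies $|r|$ by at most some $\theta<1$.

The perturbation is $y=x-\beta s$, where $s$ is a subgradient at $x$ or at $y$. In both cases $\|s\|\le\max\{\|\sigma\|:\sigma\in\partial\phi(x)\}\le C$. Put $\gamma=V^t(s/x)$. For $\xi\in K$, $|r|\le\delta$ and $\beta\le\bar\beta$, with $\delta$ and $\bar\beta$ small, the coordinates of $P(y)$ therefore satisfy
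\begin{equation}\label{step}
\xi^+=\xi-\beta W(\xi)^{-1}\gamma+O(\beta^2+|r|^2),\qquad|r^+|^2\le\theta|r|^2+C\beta^2 .
\end{equation}
The graph of $\partial\phi$ is closed. By (\ref{approx}) and compactness, we may decrease $\delta$ and $\bar\beta$ so that $|\kappa\gamma-g(\xi)|\le2\epsilon$. We may also assume $|\xi^+-\xi|<1$.

\medskip\noindent{\bf Proof of propositions 1 and 2:} Put $\Psi=U(\xi)+\Lambda|r|^2$, and let $\Omega$ be the part of the tube where $\Psi<1/16$. Choose $\Lambda$ so large that $|r|<\delta$ on $\Omega$ and that (\ref{step}) gives
\[ \Psi^+-\Psi\le-\beta\,\nabla U^tW^{-1}\gamma-|r|^2+C_\Lambda\beta^2\qquad\text{on }\Omega. \]
If $\Psi\le\frac1{16}-\eta$, then $\Psi^+<\frac1{16}$ for small $\bar\beta$. Otherwise, either $U\ge\frac1{16}-2\eta$ and (\ref{inward}) applies, or $|r|^2\ge\eta/\Lambda$. In both cases $\Psi^+\le\Psi$ for small $\bar\beta$. So $\Omega$ is invariant.

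For $U_2$, the set $K$ has one part in each quadrant, and these parts are more than $1$ apart. An orbit cannot pass from one to another.

\medskip\noindent{\bf Proof of proposition 3:} For $U_1$ we have $|g(\xi)|\ge|\xi|/10\ge1/15$ on $K$. Suppose that an orbit converges. Then $\xi^k\to\hat\xi\in K$. Put $\nu=W(\hat\xi)g(\hat\xi)$. Since $2\epsilon\le1/30$, we have $\nu^tW(\xi^k)^{-1}\gamma^k\ge c_0:=1/(500\kappa)$ for large $k$. By (\ref{step}),
\[ \nu^t(\xi^k-\xi^{k+1})\ge c_0\beta_k-C(\beta_k^2+|r^k|^2),\qquad\sum_{k\le l}|r^k|^2\le C+C\sum_{k\le l}\beta_k^2, \]
with constants independent of the orbit. Sum the first inequality and use $\beta_k^2\le\bar\beta\beta_k$. The left side stays bounded, so $\sum\beta_k<\infty$ if $\bar\beta$ is small enough. This is a contradiction.\eop

\noindent{\bf Completion of the proofs of Theorems \ref{main} and \ref{thp}:} Lemmas \ref{pieces}, \ref{normal} and \ref{trap} with $U_1$ give the divergence statements, in (S) for every objective of neither type, and in (G) for $TV$ and for $p\notin\{1,3\}$. Constant strengths are included, so these objectives do not always converge. For $p=1$, the same lemmas with $U_2$, together with Theorem \ref{th1}, give a problem with at least four different limits.\eop

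\section{Conclusions and Discussions}\label{s5}
We have classified the convex, shift-invariant objectives that can be alternated with EM at any fixed strength. For anisotropic TV no acceptance test and no decay are needed, but the algorithm penalizes the total variation of the logarithm of the image, and its limit can depend on the initial image. The cubic energy has provably the insensitivity to the initial image that Luo and Zhou observed numerically for other objectives. Its rate of convergence does not depend on the conditioning of $A$. For every remaining objective, no small nonsummable schedule of strengths gives convergence on all problems.

The results have limits. The convergence theorems concern exact proximal perturbations, in the norm weighted by the sensitivities $H_j$. They do not cover hard thresholding or the adaptive rule for $\beta_k$ in Algorithm 2 of \cite{LZ}. The matrices of section \ref{s4} are built for the purpose and do not come from a scanner. They show that a convergence theorem for any other objective must use special properties of $A$, of the data, or of the initial image. We make no claim about image quality. Finally, for objectives of coarea type, we have not determined whether the whole sequence converges when $\beta_k\to0$ and $\sum\beta_k=\infty$.

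\end{document}
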